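# Accelerated Bregman proximal methods: an O(1/k²) rate for every triangle scaling exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated Bregman proximal gradient methods converge at the rate $\mathcal O(1/k^\gamma)$ when the objective is $(L,\gamma)$-smooth relative to the reference function. We show that the same condition allows the rate $\mathcal O(\nu^{1-\gamma/2}/k^2)$ for every $\gamma\in(0,2]$, where $\nu$ is the parameter of a self-concordant barrier for the feasible set. Our algorithm evaluates one gradient per iteration, needs neither $L$ nor $\gamma$, and retains the $\mathcal O(1/k^\gamma)$ guarantee. For $\gamma\in(1,2]$ we prove a lower bound for deterministic first-order methods that matches the combined rate, in both $k$ and $\nu$, up to a factor of order $(\log k)^{1-\gamma/2}$.

## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb E}\ \phi(x):=f(x)+\Psi(x), \tag{1}$$

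where $f$ and $\Psi$ are closed convex functions on a finite dimensional Euclidean space $\mathbb E$. Bregman proximal methods for (1) linearize $f$ and measure their steps with the distance $D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ of a convex reference function $h$. Their iterates lie in $Q:=\operatorname{int}(\operatorname{dom}h)\cap\operatorname{dom}\Psi$.

Under the relative smoothness condition $D_f\le LD_h$, the basic method converges at the rate $\mathcal O(1/k)$ [4, 14]. Dragomir, Taylor, d'Aspremont, and Bolte [7] showed that this rate cannot be improved in general. Faster rates are known under a stronger condition. Following Gutman and Peña [8, (25)], we call $f$ *$(L,\gamma)$-smooth relative to $h$* if

$$D_f\big((1-\theta)x+\theta z,\,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma L\,D_h(z,\tilde z)\quad\text{for all }x,z,\tilde z\in Q,\ \theta\in[0,1]. \tag{2}$$

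Throughout, $L>0$ and $\gamma\in(0,2]$. Relative smoothness implies (2) when $D_h$ has triangle scaling exponent $\gamma$ in the sense of Hanzely, Richtárik, and Xiao [11], who obtained the rate $\mathcal O(1/k^\gamma)$ in that setting. Gutman and Peña [8, Theorem 4] proved that an algorithm that knows neither $L$ nor $\gamma$ satisfies

$$\phi(x_{k+1})-\phi(x)\le\Big(\frac{\gamma}{k+\gamma}\Big)^{\gamma}L\,D_h(x,x_0). \tag{3}$$

To our knowledge, the exponent $\gamma$ in (3) has remained the best a priori guarantee for Bregman methods under (2); see also [9]. The adaptive methods of [11], of Scieur [17], and of Yamashita, Takahashi, and Takeda [18] attain $\mathcal O(1/k^2)$ provided that certain gain or distortion factors stay bounded along the run. The sufficient conditions for this in [18] include a minimizer interior to $\operatorname{dom}h$. On the negative side, Aguirre and Ostrovskii [1] proved an $\Omega(1/k)$ lower bound for the entropy, where $\gamma=1$, on simplices of dimension $\Omega(k^2)$.

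### 1.1 Main contribution: the exponent two under triangle scaling

Suppose $\overline Q$ has a $\nu$-self-concordant barrier, and let $D\ge D_h(x,x_0)$. Our main result, Theorem 2, shows that under (2) we can reach $\phi(x_k)-\phi(x)\le\epsilon$ in

$$\mathcal O\left(\min\left\{\Big(\frac{LD}{\epsilon}\Big)^{1/\gamma},\ \ \nu^{(2-\gamma)/4}\Big(\frac{LD}{\epsilon}\Big)^{1/2}\right\}\right) \tag{4}$$

iterations, plus a logarithmic term if the initial step size is too small. The hidden constant depends only on $\gamma$. The first term in (4) corresponds to (3). The second corresponds to the rate $\nu^{1-\gamma/2}LD/k^2$. It requires no assumption on the iterates or on the location of a minimizer.

Every closed convex set has a barrier with $\nu\le\dim\mathbb E$ [12], and $\nu$ is often far smaller.

- If $\overline Q$ is an ellipsoid, then $\nu=1$. The rate is $\mathcal O(LD/k^2)$ in every dimension and for every $\gamma$.
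- If $\overline Q$ is defined by $q$ strictly feasible linear or convex quadratic inequalities, then $\nu\le q$.
- If $\overline Q$ is defined by a $d\times d$ linear matrix inequality, then $\nu\le d$.

Thus (4), unlike the bounds for cutting plane methods, need not grow with the dimension. Theorem 3 shows that for $\gamma\in(1,2]$ the bound (4) is optimal up to a logarithmic factor.

The improvement has two costs. Our proximal subproblem includes the barrier, so it may be harder to solve than the usual one, although it involves no evaluation of $f$. Also, as in Nesterov's universal methods [16], the accuracy $\epsilon$ is an input.

### 1.2 Technical assumptions

The following conditions are in force throughout.

**Assumption 1.**

- (A.1) The functions $f,\Psi,h$ are closed and convex, $h$ is differentiable on $\operatorname{int}(\operatorname{dom}h)$, $Q\ne\emptyset$, and $f$ is differentiable on an open set containing $Q$.
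- (A.2) For all $t>0$ and $w\in\mathbb E$, the function $t\Psi+h-\langle w,\cdot\rangle$ has a unique minimizer, and it lies in $Q$.
- (A.3) The function $B:\operatorname{ri}Q\to\mathbb R$ is a $\nu$-self-concordant barrier for $\overline Q$, with $\nu\ge1$.

Condition (A.2) holds if $h$ is a Legendre function and either $h$ is supercoercive or $\operatorname{dom}\Psi$ is bounded. Under the sufficient admissibility condition of [8, Definition 1], it holds after adding $\eta\|\cdot\|^2$ to $h$ for any $\eta>0$. This change preserves (2) and adds only $\eta\|x-x_0\|^2$ to $D_h(x,x_0)$.

We extend $B$ to be constant in the directions orthogonal to $\operatorname{aff}Q$, and write $\|v\|_x:=\langle\nabla^2B(x)v,v\rangle^{1/2}$. We use three standard facts [15, Theorems 4.1.5, 4.1.7, and 4.2.4]. For $x\in\operatorname{ri}Q$:

- (B.1) If $y\in\operatorname{aff}Q$ and $\|y-x\|_x<1$, then $y\in\operatorname{ri}Q$.
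- (B.2) If $y\in\operatorname{ri}Q$, then $\langle\nabla B(y)-\nabla B(x),y-x\rangle\ge\|y-x\|_x^2/(1+\|y-x\|_x)$.
- (B.3) If $y\in\overline Q$, then $\langle\nabla B(x),y-x\rangle\le\nu$.

If $\overline Q$ contains lines, then $B$ is constant along them and these facts follow by passing to the quotient.

### 1.3 Organization of the paper

Section 1.4 shows that (2) implies an inequality with exponent two and a geometric gain factor. Section 2 describes the algorithm and bounds this gain on average. Section 3 derives (4), and Section 4 proves the lower bound.

### 1.4 A key lemma

For $z,x\in Q$ define

$$\rho(z,x):=1+\inf\{s>0:\ x+(x-z)/s\in Q\}.$$

Equivalently, $1/\rho(z,x)$ is the supremum of the interval $\{c\in[0,1):x\in cz+(1-c)Q\}$. On the simplex, $\rho(z,x)=\max_i z_i/x_i$.

Let $x\in\operatorname{ri}Q$. Then $\rho(z,x)-1$ is the gauge of $x-Q$ at $z-x$, so $\rho(\cdot,x)$ is finite, convex, and continuous. Moreover, for $\theta\in[0,1]$,

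$$\rho(z,x)\le1+\|z-x\|_x,\qquad \frac1{\rho(z,(1-\theta)x+\theta z)}=\theta+\frac{1-\theta}{\rho(z,x)}. \tag{5}$$

The inequality follows from (B.1). The identity is clear for $\theta=1$. For $\theta\le c<1$, we have $(1-\theta)x+\theta z\in cz+(1-c)Q$ exactly when $x\in c'z+(1-c')Q$ with $c'=(c-\theta)/(1-\theta)$, which gives the remaining cases.

The next fact lets us avoid second derivatives.

**Lemma 1.** *Let $F,H\in C^1[0,1]$ and $a,b>0$. Suppose that*

$$D_F(\xi+\delta,\xi)\le aD_H(\xi+b\delta,\xi)+o(\delta^2)\quad\text{as }\delta\downarrow0,$$

*uniformly for $\xi$ in compact subsets of $(0,1)$. Then $D_F(1,0)\le ab^2D_H(1,0)$.*

*Proof.* Let $\zeta\ge0$ be smooth with compact support in $(0,1)$. A change of variables and integration by parts give

$$\int D_F(\xi+\delta,\xi)\zeta(\xi)\,d\xi=\int F(\xi)\big(\zeta(\xi-\delta)-\zeta(\xi)+\delta\zeta'(\xi)\big)d\xi=\frac{\delta^2}2\int F\zeta''+o(\delta^2).$$

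The same holds for $H$, so $\int(ab^2H-F)\zeta''\ge0$. Hence $ab^2H-F$ is convex on $[0,1]$, and its Bregman distance is nonnegative. □

**Lemma 2.** *Suppose (2) holds. Let $x\in\operatorname{ri}Q$, $z,\tilde z\in Q$, and $\theta\in(0,1]$. Put $y:=(1-\theta)x+\theta z$ and $\tilde y:=(1-\theta)x+\theta\tilde z$. Then*

$$D_f(y,\tilde y)\le\theta^2\mu^{2-\gamma}L\,D_h(z,\tilde z),\qquad\text{where }\mu:=\max\{\rho(z,y),\rho(\tilde z,\tilde y)\}.$$

*Proof.* For $\xi\in[0,1]$ let $z_\xi:=\tilde z+\xi(z-\tilde z)$ and $y_\xi:=(1-\theta)x+\theta z_\xi$. Set $F(\xi):=f(y_\xi)$ and $H(\xi):=h(z_\xi)$. The convexity of $\rho(\cdot,x)$ and (5) give $\rho(z_\xi,y_\xi)\le\mu$.

Fix $c\in(0,1/\mu)$. Then $y_\xi=(1-c)w_\xi+cz_\xi$ for some $w_\xi\in Q$. For $\xi\in(0,1)$ and small $\delta$, it follows that $y_{\xi+\delta}=(1-c)w_\xi+cz_{\xi+\theta\delta/c}$. Applying (2) with $w_\xi$ in place of $x$ and $c$ in place of $\theta$ yields

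$$D_F(\xi+\delta,\xi)\le c^\gamma L\,D_H(\xi+\theta\delta/c,\xi).$$

By Lemma 1, $D_f(y,\tilde y)\le\theta^2c^{\gamma-2}LD_h(z,\tilde z)$. Now let $c\uparrow1/\mu$. □

Coordinatewise gain bounds of this kind for the Kullback–Leibler and Itakura–Saito distances appear in [11, Section 2.2]. In Lemma 2 the ratio $\mu$ depends only on the geometry of $Q$, which is why a barrier can control it.

## 2 Accelerated Bregman proximal gradient with a barrier

Algorithm 1 keeps the three sequences used by Auslender and Teboulle [3] and in [8, 11]. At iteration $k$, a step size $t>0$ determines the point

$$z(t):=\arg\min_z\Big\{t\big(\langle g_k,z\rangle+\Psi(z)\big)+D_h(z,z_k)+\lambda R_t(z)\Big\}, \tag{6}$$

where

$$R_t(z):=\frac{(T_k+t)^2}{t}\,B\Big(\frac{T_kx_k+tz}{T_k+t}\Big)-T_k\langle\nabla B(x_k),z\rangle .$$

Any term with the factor $T_0=0$ is read as zero.

---

**Algorithm 1** Accelerated Bregman proximal gradient template with a barrier

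1. **input:** $x_0\in Q$, $\epsilon>0$, $\tau>0$; set $\lambda:=\epsilon/(2\nu)$, $z_0:=x_0$, $T_0:=0$, $j:=1$
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp; $\tau_k:=\tau$ if $k=0$ and $\tau_k:=T_k/j$ otherwise; $\ \theta_k:=\tau_k/(T_k+\tau_k)$
4. &emsp; $y_k:=(1-\theta_k)x_k+\theta_kz_k$; $\ g_k:=\nabla f(y_k)$
5. &emsp; choose $t_k\in(0,\tau_k]$ and let $z_{k+1}:=z(t_k)$
6. &emsp; $T_{k+1}:=T_k+t_k$; $\ x_{k+1}:=(T_kx_k+t_kz_{k+1})/T_{k+1}$
7. &emsp; **if** $k\ge1$ and $t_k<\tau_k$ **then** $j:=j+1$
8. **end for**

---

Taking $t_k<\tau_k$ without recomputing $y_k$ is the momentum damping device of Carmon, Hausler, Jambulapati, Jin, and Sidford [5]. Averaging weights that are set independently of the smoothness constant also appear in the method of Li and Lan [13]. The function $R_t$ evaluates $B$ at a contracted point, as Doikov and Nesterov [6] do with the objective. Its gradient resembles Hessian-driven damping [2], applied to the barrier.

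**Lemma 3.** *Problem (6) has a unique solution $z(t)\in Q$, which is continuous in $t$. Moreover, $x_k\in\operatorname{ri}Q$ for $k\ge1$, and for each $k\geq 0$ there is $g_k^\Psi\in\partial\Psi(z_{k+1})$ such that*

$$t_k(g_k+g_k^\Psi)+\nabla h(z_{k+1})-\nabla h(z_k)+\lambda\big(T_{k+1}\nabla B(x_{k+1})-T_k\nabla B(x_k)\big)=0. \tag{7}$$

*Proof.* We use induction on $k$. By (A.2), the conjugate of $t\Psi+h$ is finite everywhere, so $t\Psi+h$ is supercoercive. Both $\Psi$ and $B$ have affine minorants. Hence the objective in (6) is coercive, locally uniformly in $t$. It is also closed and finite on $\operatorname{ri}Q$, so it has a minimizer $z$.

The function $R_t$ is differentiable on its open domain. Therefore $z$ also minimizes the minorant of the objective obtained by linearizing $R_t$ at $z$. By (A.2), this minorant has a unique minimizer, which lies in $Q$. Thus $z\in Q$ and $z$ is the only solution of (6). Equation (7) is the optimality condition.

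The objective is jointly lower semicontinuous in $(t,z)$. It is also continuous in $t$ on its domain, which does not depend on $t$. So when $t'\to t$, the points $z(t')$ stay bounded and each of their limit points solves (6). This proves continuity.

Finally, $x_1=z_1$ lies in $Q\cap\operatorname{dom}B=\operatorname{ri}Q$. For $k\ge1$, the point $x_{k+1}$ is a strict convex combination of $x_k\in\operatorname{ri}Q$ and $z_{k+1}\in Q$. □

Write $\hat x(t):=(1-\theta_k)x_k+\theta_kz(t)$. We call $t$ *acceptable* at iteration $k$ if it satisfies the decrease condition

$$\frac{t}{\theta_k}\Big(D_f(\hat x(t),y_k)-(1-\theta_k)D_f(x_k,y_k)\Big)\le D_h(z(t),z_k). \tag{8}$$

Let $\rho_k:=\rho(z_k,x_k)$. The next theorem bounds the objective gap and these ratios together. It does not use (2).

**Theorem 1.** *Suppose every $t_k$ is acceptable. Then for all $N\ge1$ and $x\in\operatorname{dom}\phi\cap\operatorname{dom}h$,*

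$$T_N\big(\phi(x_N)-\phi(x)\big)+\frac\lambda2\sum_{k=0}^{N-1}t_k(\rho_{k+1}-1)^2\le D_h(x,x_0)+\lambda\nu T_N. \tag{9}$$

*Proof.* Let $\ell_k(z):=f(y_k)+\langle g_k,z-y_k\rangle$ and $\hat x:=\hat x(t_k)$. Since $(1-\theta_k)/\theta_k=T_k/\tau_k$,

$$T_{k+1}x_{k+1}=\Big(1-\frac{t_k}{\tau_k}\Big)T_kx_k+\frac{t_k}{\theta_k}\hat x,$$

where the two weights are nonnegative and add up to $T_{k+1}$. Also,

$$f(\hat x)=(1-\theta_k)f(x_k)+\theta_k\ell_k(z_{k+1})+D_f(\hat x,y_k)-(1-\theta_k)D_f(x_k,y_k).$$

Apply the convexity of $f$ to the first identity and the convexity of $\Psi$ to Step 6. With (8), this gives

$$\begin{aligned}T_{k+1}\phi(x_{k+1})-T_k\phi(x_k)&\le t_k\big(\ell_k(z_{k+1})+\Psi(z_{k+1})\big)+D_h(z_{k+1},z_k)\\&\le t_k\phi(x)+t_k\langle g_k+g_k^\Psi,z_{k+1}-x\rangle+D_h(z_{k+1},z_k).\end{aligned} \tag{10}$$

We substitute (7) into (10). The three-point identity reads

$$\langle\nabla h(z_k)-\nabla h(z_{k+1}),z_{k+1}-x\rangle+D_h(z_{k+1},z_k)=D_h(x,z_k)-D_h(x,z_{k+1}).$$

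For the barrier terms, write $b_k:=\nabla B(x_k)$. Since $T_{k+1}(z_{k+1}-x_{k+1})=T_k(z_{k+1}-x_k)$,

$$\langle T_{k+1}b_{k+1}-T_kb_k,z_{k+1}-x\rangle=T_{k+1}\langle b_{k+1},x_{k+1}-x\rangle-T_k\langle b_k,x_k-x\rangle+\sigma_k,$$

where

$$\sigma_k:=T_k\langle b_{k+1}-b_k,z_{k+1}-x_k\rangle=\frac{T_kT_{k+1}}{t_k}\langle b_{k+1}-b_k,x_{k+1}-x_k\rangle.$$

Sum (10) over $k<N$ and use (B.3), noting that $x\in\overline Q$. We obtain

$$T_N\big(\phi(x_N)-\phi(x)\big)+\lambda\sum_{k<N}\sigma_k\le D_h(x,x_0)+\lambda T_N\langle b_N,x-x_N\rangle\le D_h(x,x_0)+\lambda\nu T_N.$$

It remains to show that $\sigma_k\ge t_k(\rho_{k+1}-1)^2/2$. For $k=0$ both sides vanish, because $x_1=z_1$. For $k\ge1$ put $u:=t_k(\rho_{k+1}-1)/T_k$. The identity in (5) gives $\rho_{k+1}\le T_{k+1}/t_k$, so $u\le1$. The inequality in (5) gives

$$\|x_{k+1}-x_k\|_{x_{k+1}}=\frac{t_k}{T_k}\|z_{k+1}-x_{k+1}\|_{x_{k+1}}\ge u.$$

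By (B.2), $\sigma_k\ge(T_kT_{k+1}/t_k)\,u^2/2\ge t_k(\rho_{k+1}-1)^2/2$. □

Consequently, the ratios $\rho_k$ are of order at most $\sqrt\nu$ on average. To state this precisely, let

$$r_k:=\max\{1,\rho_k/\sqrt\nu\}.$$

**Corollary 1.** *In the setting of Theorem 1, let $D\ge D_h(x,x_0)$. If $\phi(x_N)-\phi(x)>\epsilon$, then*

$$T_N<\frac{2D}{\epsilon}\qquad\text{and}\qquad\sum_{k=0}^{N-1}t_kr_{k+1}^2\le\frac{6D}\epsilon. \tag{11}$$

*Proof.* Dividing (9) by $\lambda\nu=\epsilon/2$ gives

$$\sum_{k<N}t_k\Big(1+\frac{(\rho_{k+1}-1)^2}{2\nu}\Big)<\frac{2D}{\epsilon}.$$

Since $\nu\ge1$, we have $r_k\le1+(\rho_k-1)/\sqrt\nu$. The Cauchy–Schwarz inequality then gives $r_k^2\le3\big(1+(\rho_k-1)^2/(2\nu)\big)$. □

## 3 Rate of convergence

Suppose (2) holds. At iteration $k$ define

$$\mu_k(t):=\max\{\rho(z_k,y_k),\ \rho(z(t),\hat x(t))\}.$$

We have $\mu_0\equiv1$. By (5) and Lemma 3, $\mu_k$ is continuous. Since $\theta_k\ge t_k/T_{k+1}$, (5) also gives

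$$1\le\mu_k(t)\le1/\theta_k,\qquad\mu_k(t_k)\le\max\{\rho_k,\rho_{k+1}\}. \tag{12}$$

By Lemma 2, or directly by (2) when $k=0$,

$$Lt\,\theta_k\,\mu_k(t)^{2-\gamma}\le1\quad\Longrightarrow\quad t\text{ is acceptable}. \tag{13}$$

The following line search uses neither $L$ nor $\gamma$, and evaluates no further gradients.

**Rule 1.** If $\tau_k$ is acceptable, take $t_k:=\tau_k$. Otherwise, halve the step until it is acceptable. This gives $t^-<t^+\le2t^-$ with $t^-$ acceptable and $t^+$ not acceptable. Bisect, preserving these properties, until $t^+\mu_k(t^+)^2\le2t^-\mu_k(t^-)^2$. Take $t_k:=t^-$.

The halving terminates by (12) and (13), and the bisection terminates because $\mu_k$ is continuous. Write $t\mu^{2-\gamma}=t^{\gamma/2}(t\mu^2)^{1-\gamma/2}$ and apply (13) to $t^+$. This shows that Rule 1 guarantees

$$t_k<\tau_k\quad\Longrightarrow\quad2Lt_k\theta_k\,\mu_k(t_k)^{2-\gamma}\ge1. \tag{14}$$

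**Theorem 2.** *Suppose $f$ is $(L,\gamma)$-smooth relative to $h$ with $\gamma\in(0,2]$, and Algorithm 1 uses Rule 1. Let $x\in\operatorname{dom}\phi\cap\operatorname{dom}h$, $D\ge D_h(x,x_0)$, and $\kappa:=LD/\epsilon$. Then $\phi(x_N)-\phi(x)\le\epsilon$ for every*

$$N>1+\log_2\max\Big\{1,\frac1{L\tau}\Big\}+c_\gamma\min\Big\{\kappa^{1/\gamma},\ \nu^{(2-\gamma)/4}\kappa^{1/2}\Big\}. \tag{15}$$

*The constant $c_\gamma$ depends only on $\gamma$ and is bounded for $\gamma\in[1,2]$.*

The proof rests on two counting lemmas. Call iteration $k\ge1$ *short* if $t_k<\tau_k$, and *full* otherwise. Fix $N$, and let $k_1<\dots<k_J$ be the short iterations among $1,\dots,N-1$. By Steps 3 and 7, $\theta_{k_j}=1/(j+1)$.

**Lemma 4.** *Suppose $a,G>0$ satisfy $T_{k_j+1}\ge(j/G)^aT_N$ for $j=1,\dots,J$. Then*

$$N\le1+\log_2(T_N/t_0)+(1+3a)G.$$

*Proof.* The hypothesis implies $J\le G$. Let $n_j$ be the number of full iterations among $1,\dots,N-1$ that are preceded by exactly $j$ short ones. Each of them multiplies $T_k$ by $1+1/(j+1)$. In particular, $n_0\le\log_2(T_N/t_0)$.

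For $i\ge1$ we have $\ln(1+1/(i+1))\ge1/(3i)$. Therefore

$$\sum_{i=j}^J\frac{n_i}{3i}\le\ln\frac{T_N}{T_{k_j+1}}\le a\ln\frac Gj,\qquad j=1,\dots,J.$$

Summing over $j$ gives $\frac13\sum_{i=1}^Jn_i\le a\int_0^G\ln(G/s)\,ds=aG$. Finally, $N=1+J+\sum_{i=0}^Jn_i$. □

**Lemma 5.** *Let $m_j:=\max\{r_{k_j},r_{k_j+1}\}$. Suppose $\beta\in(0,2]$ and $M,K>0$ satisfy*

$$Mt_{k_j}m_j^{2-\beta}\ge j\quad(j=1,\dots,J),\qquad M\sum_{k<N}t_kr_{k+1}^2\le K^2.$$

*Then the hypothesis of Lemma 4 holds with $a=4/\beta$ and $G=2\cdot4^{1/\beta}K$.*

*Proof.* Put $p:=2-\beta$, $e_k:=Mt_kr_{k+1}^2$, and $S:=\sum_{j=1}^Jjm_j^\beta$. Fix $j$ and write $k=k_j$. The first hypothesis says that $jm_j^\beta\le Mt_km_j^2$. There are three cases.

(a) If $m_j=r_{k+1}$, then $jm_j^\beta\le e_k$.

(b) Suppose $m_j=r_k$ and iteration $k-1$ is not short. If $k=1$, then $t_1\le T_1=t_0$. If $k>1$, then $t_{k-1}=T_{k-1}/j$, so $t_k\le T_k/j\le2t_{k-1}$. In either event, $jm_j^\beta\le2e_{k-1}$.

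(c) Suppose $m_j=r_k$ and $k-1=k_{j-1}$, so that $j\le2(j-1)$. If $m_j^\beta\le m_{j-1}^\beta/4$, then $jm_j^\beta\le\frac12(j-1)m_{j-1}^\beta$. Otherwise,

$$e_{k-1}=Mt_{k-1}m_j^2\ge\frac{(j-1)m_j^2}{m_{j-1}^p}\ge\frac{jm_j^\beta}{2\cdot4^{p/\beta}}.$$

Adding these bounds gives $S\le S/2+(1+2\cdot4^{p/\beta})K^2$. Hence $S\le(2+4^{2/\beta})K^2\le G^2/2$. By Hölder's inequality and $im_i^{-p}\le Mt_{k_i}$,

$$\frac{j^2}2\le\sum_{i=1}^j\big(im_i^\beta\big)^{p/2}\big(im_i^{-p}\big)^{\beta/2}\le\Big(\frac{G^2}2\Big)^{p/2}\big(MT_{k_j+1}\big)^{\beta/2}.$$

Thus $MT_{k_j+1}\ge(j/G)^{4/\beta}G^2/2$. The claim follows because $MT_N\le K^2\le G^2/2$. □

*Proof of Theorem 2.* Suppose $\phi(x_N)-\phi(x)>\epsilon$, so that (11) holds. We bound $N$ in two ways.

First, (12) and (14) give $t_{k_j}\ge(j+1)^{\gamma-1}/(2L)$. For $\gamma\in(0,2]$ we have $\sum_{i=1}^j(i+1)^{\gamma-1}\ge j^\gamma/2$. Hence

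$$T_{k_j+1}\ge\frac{j^\gamma}{4L}\ge\frac{j^\gamma}{8\kappa}T_N.$$

So Lemma 4 applies with $a=\gamma$ and $G=(8\kappa)^{1/\gamma}$.

Second, (12) gives $\mu_{k_j}(t_{k_j})\le\sqrt\nu\,m_j$. By (11) and (14), Lemma 5 applies with

$$\beta=\gamma,\qquad M=2L\nu^{1-\gamma/2},\qquad K^2=12\nu^{1-\gamma/2}\kappa.$$

So Lemma 4 also applies with $a=4/\gamma$ and $G=7\cdot4^{1/\gamma}\nu^{(2-\gamma)/4}\kappa^{1/2}$.

Finally, (14) for $k=0$ gives $t_0\ge\min\{\tau,1/(2L)\}$. Therefore

$$\log_2(T_N/t_0)\le\log_2(4\kappa)+\log_2\max\{1,1/(L\tau)\}.$$

Since $\log_2(4\kappa)\le2\min\{(4\kappa)^{1/\gamma},(4\kappa)^{1/2}\}$, the number $N$ is at most the right side of (15) with

$$c_\gamma=\max\big\{9\cdot8^{1/\gamma},\ 4+7\cdot4^{1/\gamma}(1+12/\gamma)\big\}.\qquad\square$$

Theorem 4 of [8] also holds under the weaker condition [8, (19)], which subtracts $(1-\theta)D_f(x,(1-\theta)x+\theta\tilde z)$ from the left side of (2). Under that condition, every $t\le\theta_k^{1-\gamma}/L$ is still acceptable, so the first bound in (15) remains valid. Our proof of the second bound needs (2).

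We have not bounded the number of function values used by Rule 1. For $\gamma\ge1$, the next rule controls these too, again without knowledge of $L$ or $\gamma$.

**Rule 2.** Maintain an estimate $M$ across iterations, initially $1/\tau$. Let

$$\omega(t):=Mt\theta_k\max\{1,\mu_k(t)/\sqrt\nu\}.$$

If $\omega(\tau_k)\le1$, let $t:=\tau_k$. Otherwise, find $t<\tau_k$ with $\omega(t)\in[1/2,1]$ by bisection. If $t$ is acceptable, take $t_k:=t$. If not, double $M$ and repeat.

The bisection terminates because $\omega$ is continuous and tends to zero with $t$. It does not evaluate $f$.

**Proposition 1.** *Suppose (2) holds with $\gamma\in[1,2]$, and Algorithm 1 uses Rule 2. Let $x$ and $D$ be as in Theorem 2, and put $\bar M:=\max\{1/\tau,\,2L\nu^{1-\gamma/2}\}$. There is an absolute constant $c$ such that $\phi(x_N)-\phi(x)\le\epsilon$ for all $N>1+c\sqrt{\bar MD/\epsilon}$. The first $N$ iterations evaluate $f$ or $\nabla f$ at no more than $3N+\log_2(\bar M\tau)$ points.*

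*Proof.* Since $0\le2-\gamma\le1$, we have $\mu^{2-\gamma}\le\nu^{1-\gamma/2}\max\{1,\mu/\sqrt\nu\}$. By (13), no doubling occurs once $M\ge L\nu^{1-\gamma/2}$. Thus $M\le\bar M$ throughout. Each iteration evaluates $f$ at $x_k$, at $y_k$, at one trial point, and at one more trial point per doubling. This proves the last claim.

Rule 2 and (12) give $t_0\ge1/(2\bar M)$ and $2\bar Mt_{k_j}m_j\ge j$. Suppose $\phi(x_N)-\phi(x)>\epsilon$. By (11), Lemma 5 applies with $\beta=1$, with $2\bar M$ in place of $M$, and with $K^2=12\bar MD/\epsilon$. Also $T_N/t_0\le K^2$. Lemma 4 now gives $N\le1+\mathcal O(K)$. □

If $L$ and $\gamma$ are known and $\tau=1/(L\nu^{1-\gamma/2})$, every trial step is acceptable. One oracle call per iteration then suffices.

## 4 A lower bound

We consider deterministic methods that learn about $f$ by querying $(f,\nabla f)$ at points of $Q$, and that return a point of $Q$. They may know $h,\Psi,B,L,\gamma$, and $D$, and may perform arbitrary computations.

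As in Guzmán and Nemirovski [10] and Aguirre and Ostrovskii [1], we use a resisting oracle for a smoothed maximum of affine functions. Our pieces are grouped into $P$ blocks of length $m$. In each block, the amount of smoothing depends on a hidden direction in a semidefinite cone.

**Theorem 3.** *Let $\gamma\in(1,2]$ and $L,D>0$. Let $P,m$ be positive integers and $N:=Pm$. There are $h$, $\Psi$, $x_0$, and a barrier with $\nu\le7P^2\ln(2N)$ that have the following property. For every deterministic method making at most $N-1$ queries, there is a function $f$ such that Assumption 1 and (2) hold, $\phi$ has a minimizer $\bar x$ with $D_h(\bar x,x_0)\le D$, and the output $x^{\rm out}$ satisfies*

$$\phi(x^{\rm out})-\phi(\bar x)\ge\frac{\gamma-1}{36}\cdot\frac{P^{2-\gamma}LD}{N^2}. \tag{16}$$

*Proof.* By rescaling $f$ and $h$, it suffices to treat $L=2m^2$ and $D=18P^{1+\gamma}/(\gamma-1)$. For these values the right side of (16) equals $P$. Put

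$$p:=2-\gamma\in[0,1),\qquad d:=\lceil4P\ln(2N)\rceil,\qquad V:=\{\pm d^{-1/2}\}^d.$$

*Step 1: the domain and the reference function.* A point $x\in\mathbb E$ consists of symmetric $d\times d$ matrices $X_b$ and vectors $u_{b,v}\in\mathbb R^{2N}$, for $b=1,\dots,P$ and $v\in V$. Let $x_0:=0$, and let $\Psi$ be the indicator function of

$$Q:=\{x:\ X_b\succeq0\text{ and }\operatorname{tr}X_b\le P\text{ for all }b\}.$$

The barrier $-\sum_b\big(\ln\det X_b+\ln(P-\operatorname{tr}X_b)\big)$ has parameter $P(d+1)\le7P^2\ln(2N)$.

Write $s_{b,v}:=1+v^\top X_bv$. If $X_b\succeq-I/2$ for all $b$, define

$$h(x):=\frac1{\gamma-1}\sum_{b=1}^P\Big(\frac{\operatorname{tr}\,(I+X_b)^\gamma}\gamma+\sum_{v\in V}\frac{\|u_{b,v}\|^2}{s_{b,v}^p}\Big).$$

Otherwise let $h(x):=\infty$.

We bound the Hessian of each term. With $e:=u\,\Delta s/s$, the second derivative of $\|u\|^2s^{-p}$ in the direction $(\Delta u,\Delta s)$ is

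$$s^{-p}\big(2\|\Delta u\|^2-4p\langle\Delta u,e\rangle+p(p+1)\|e\|^2\big)\ge\frac{2(1-p)}{1+p}\cdot\frac{\|\Delta u\|^2}{s^p}\ge(\gamma-1)\frac{\|\Delta u\|^2}{s^p}.$$

For the trace term, work in an eigenbasis of $I+X$, with eigenvalues $\lambda_i$. By the divided difference formula, the second derivative of $\operatorname{tr}(I+X)^\gamma/(\gamma(\gamma-1))$ in the direction $\Delta$ is

$$\sum_{i,j}\Delta_{ij}^2\int_0^1\big(\xi\lambda_i+(1-\xi)\lambda_j\big)^{-p}d\xi\ \ge\ \sum_{i,j}\Delta_{ij}^2\Big(\frac{\lambda_i+\lambda_j}2\Big)^{-p}\ \ge\ \frac{(v^\top\Delta v)^2}{(1+v^\top Xv)^p}$$

for every unit vector $v$. The first inequality is Jensen's. The second follows from the Cauchy–Schwarz inequality and the concavity bound

$$\sum_{i,j}v_i^2v_j^2\Big(\frac{\lambda_i+\lambda_j}2\Big)^p\le\Big(\sum_iv_i^2\lambda_i\Big)^p.$$

Thus $h$ is closed and convex, and it is strongly convex on $Q$. In particular, (A.2) holds. Given $v_1,\dots,v_P\in V$, abbreviate $s_b:=s_{b,v_b}$ and $u_b:=u_{b,v_b}$. We have shown that for $z\in Q$,

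$$\nabla^2h(z)[\Delta,\Delta]\ge\sum_{b=1}^P\frac{(\Delta s_b)^2+\|\Delta u_b\|^2}{s_b(z)^p}. \tag{17}$$

*Step 2: the objective.* For each $b$, let $v_b\in V$ and let $w_{b,1},\dots,w_{b,m}\in\mathbb R^{2N}$ be orthonormal. These vectors are chosen in Step 4. Define the affine functions

$$\ell_0:=-3P,\qquad\ell_{b,i}(x):=-2b+\frac{m+1-i}m\,s_b-\sqrt m\,\langle w_{b,i},u_b\rangle.$$

The index $a$ ranges over $0$ and the pairs $(b,i)$. Put $s_0:=1$ and $s_{(b,i)}:=s_b$. With $\alpha$ ranging over the probability simplex, let

$$f(x):=\max_\alpha\Lambda(x,\alpha),\qquad\Lambda(x,\alpha):=\sum_a\Big(\alpha_a\ell_a(x)-\frac{s_a(x)\alpha_a^2}{2m}\Big).$$

Since $\Lambda$ is affine in $x$, the function $f$ is finite and convex. Near $Q$ all $s_a$ are positive, so the maximizer $\alpha$ is unique and $\nabla f(x)=\nabla_x\Lambda(x,\alpha)$. The maximizer is characterized by the existence of $\eta\in\mathbb R$ such that

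$$\ell_a-s_a\alpha_a/m\le\eta\ \text{ for all }a,\quad\text{with equality if }\alpha_a>0. \tag{18}$$

Define $\bar x\in Q$ by $X_b=Pv_bv_b^\top$ and $u_b=(4P/\sqrt m)\sum_iw_{b,i}$, with all other $u_{b,v}$ zero. Then $\ell_{b,i}(\bar x)\le-3P-1$, so (18) holds at $\bar x$ with $\alpha_0=1$. Hence $f(\bar x)=-3P-1/(2m)$. The choice $\alpha_0=1$ shows that $f$ is never smaller, so $\bar x$ is a minimizer. Moreover,

$$D_h(\bar x,0)=\frac P{\gamma-1}\Big(\frac{(1+P)^\gamma-1-\gamma P}\gamma+\frac{16P^2}{(1+P)^p}\Big)\le\frac{18P^{1+\gamma}}{\gamma-1}=D.$$

*Step 3: smoothness.* Let $y,y'\in Q$, and let $\alpha$ be the maximizer at $y$. Write $\Delta$ for increments from $y$ to $y'$, and put $\delta_a:=\Delta\ell_a-\alpha_a\Delta s_a/m$. Because $\Lambda$ is affine in $x$,

$$D_f(y',y)=\max_{\alpha'}\Lambda(y',\alpha')-\Lambda(y',\alpha).$$

Expand this quadratic around $\alpha$ and use $\langle\nabla_\alpha\Lambda(y,\alpha),\alpha'-\alpha\rangle\le0$. This gives

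$$D_f(y',y)\le\max_{\alpha'}\sum_a\Big(\delta_a(\alpha'_a-\alpha_a)-\frac{s_a(y')}{2m}(\alpha'_a-\alpha_a)^2\Big)\le\sum_a\frac{m\delta_a^2}{2s_a(y')}.$$

Here $\delta_0=0$ and $\delta_{b,i}^2\le2(\Delta s_b)^2+2m\langle w_{b,i},\Delta u_b\rangle^2$. Therefore

$$D_f(y',y)\le m^2\sum_{b=1}^P\frac{(\Delta s_b)^2+\|\Delta u_b\|^2}{s_b(y')}. \tag{19}$$

Now take $x,z,\tilde z\in Q$ and $\theta\in(0,1]$, and define $z_\xi,y_\xi,F,H$ as in the proof of Lemma 2. We have

$$s_b(y_\xi)\ge\max\{1,\theta s_b(z_\xi)\}\ge(\theta s_b(z_\xi))^p.$$

So (17) and (19) yield, uniformly in $\xi$,

$$D_F(\xi+\delta,\xi)\le m^2\theta^\gamma\delta^2H''(\xi+\delta)=2m^2\theta^\gamma D_H(\xi+\delta,\xi)+o(\delta^2).$$

By Lemma 1, condition (2) holds with $L=2m^2$.

*Step 4: the resisting oracle.* We first show that for any collection of at most $N$ matrices $X\succeq0$ with $\operatorname{tr}X\le P$, some $v\in V$ satisfies $v^\top Xv\le1$ for all of them.

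Let $v$ be uniform on $V$, let $e$ be a unit vector, and let $g$ be an independent standard normal variable. Using $\cosh t\le\exp(t^2/2)$,

$$\mathbf E\exp\big(d\langle e,v\rangle^2/4\big)=\mathbf E\exp\big(g\sqrt{d/2}\,\langle e,v\rangle\big)\le\mathbf E\exp(g^2/4)=\sqrt2.$$

The spectral decomposition of $X$ and Jensen's inequality then give $\mathbf E\exp(d\,v^\top Xv/(4P))\le\sqrt2$. Hence

$$\Pr(v^\top Xv>1)\le\sqrt2\exp\big(-d/(4P)\big)<1/N,$$

and a union bound proves the claim.

Identify the pairs $(b,i)$, in lexicographic order, with $1,\dots,N$. We may assume that the method makes exactly $N-1$ queries $x^1,\dots,x^{N-1}$. Set $x^N:=x^{\rm out}$. On receiving $x^q$, where $q=(b,i)$, the oracle proceeds as follows.

- If $i=1$, it picks $v_b\in V$ such that $s_b\le2$ at $x^1,\dots,x^q$.
- It picks a unit vector $w_{b,i}$ orthogonal to $w_{b,1},\dots,w_{b,i-1}$ and to the $u_b$ components of $x^1,\dots,x^q$. These are fewer than $2N$ linear conditions.
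- If $q<N$, it returns the value and gradient at $x^q$ of the function $f_q$, which is defined like $f$ but uses only the indices $0,\dots,q$.

We check that these answers agree with the final function $f$. Let $(\alpha,\eta)$ satisfy (18) for $f_q$ at $x^q$. At this point, the inner product in $\ell_a$ vanishes for every $a\ge q$. Since $\alpha_q\le1$,

$$\eta\ge\ell_{b,i}-s_b/m=-2b+(m-i)s_b/m.$$

For $i'>i$, this gives $\ell_{b,i'}\le\eta$. For $b'>b$ and any $i'$, it gives $\ell_{b',i'}\le-2b'+2\le-2b\le\eta$. Thus $\alpha$, padded with zeros, satisfies (18) for $f$. It follows that $f$ and $f_q$ have the same value and gradient at $x^q$.

The method therefore outputs $x^N$ when it is run on $f$. Putting all the weight of $\alpha$ on the index $(P,m)$ gives

$$f(x^N)\ge-2P+\frac{s_P(x^N)}{2m}>-2P.$$

Hence $f(x^N)-f(\bar x)>P$, which proves (16). □

Let $\mathcal R(k,\nu)$ be the smallest error that deterministic methods with $k$ queries can guarantee on all problems that satisfy Assumption 1 and (2) and have a minimizer $\bar x$ with $D_h(\bar x,x_0)\le D$.

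**Corollary 2.** *There are absolute constants $c,C>0$ such that for all $\gamma\in(1,2]$, $k\ge1$, and $\nu\ge7\ln(4k+4)$,*

$$c(\gamma-1)\min\left\{\frac1{k^\gamma},\ \frac1{k^2}\Big(\frac\nu{\ln(4k+4)}\Big)^{1-\gamma/2}\right\}\ \le\ \frac{\mathcal R(k,\nu)}{LD}\ \le\ C\min\left\{\frac1{k^\gamma},\ \frac{\nu^{1-\gamma/2}}{k^2}\right\}.$$

*Proof.* For the lower bound, apply Theorem 3 with

$$P:=\min\Big\{k+1,\ \Big\lfloor\sqrt{\nu/(7\ln(4k+4))}\Big\rfloor\Big\},\qquad m:=\lceil(k+1)/P\rceil.$$

Then $k+1\le N\le2k+2$ and $7P^2\ln(2N)\le\nu$.

For the upper bound, when $L$ and $\gamma$ are known, (3) is attained with one query per iteration [8, Proposition 2]. This gives the first term and covers $k=1$. For $k\ge2$, the second term follows from Proposition 1, with $\tau=1/(L\nu^{1-\gamma/2})$ and $\epsilon$ a sufficiently large constant multiple of $\nu^{1-\gamma/2}LD/k^2$. □

Thus, up to a logarithmic factor, the optimal rate under (2) is $1/k^\gamma$ for the first $\sqrt\nu$ queries and $\nu^{1-\gamma/2}/k^2$ afterwards. This is a worst case over reference functions and domains, and a particular pair $(h,Q)$ may allow a better dependence on $\nu$.
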